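# Stochastic Roadmaps for Long-Time Kinetics: A Rough Fit at One Time Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic roadmap replaces molecular simulation by a Markov chain on few nodes. We ask how many nodes are needed, and how to sample them, if the roadmap is to predict kinetics over exponentially long times. The dynamics may be any finite Markov chain, reversible or not. Roadmap edges carry the exact transition probabilities of runs of a fixed length $\ell$.

Suppose that, at one time $s$ and from every start, the law of the chain is within total variation distance $\delta<1/2$ of a mixture of $N$ fixed distributions. We prove that a roadmap with $N$ nodes then reproduces, within $\varepsilon$, the joint law of the time and place of first entry into any set, from any start, up to time $n$. For fixed $\delta$, it suffices to take $\ell=O(s\log(Nn)/\varepsilon^2)$. The threshold $1/2$ is sharp.

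We also give a covering condition under which randomly sampled nodes suffice, and a lower bound in terms of the same condition at a later time. For a reversible chain with $m$ slow modes, $O(m\log(m/\varepsilon))$ sampled nodes suffice, whatever the dimension and without a gap in the spectrum. For lazy reversible chains, the roadmap's folding probabilities can be estimated from polynomially many short runs, given the node memberships and equilibrium samples and weights at the node interfaces.

**Key words:** stochastic roadmap, Markov state model, probability of folding, escape time, sampling distribution.

## 1 Introduction

Apaydin et al. [ABG+03] introduced Stochastic Roadmap Simulation (SRS) to compute kinetic properties, such as the probability of folding $P_{\rm fold}$ and the escape time of a ligand, without waiting for Monte Carlo (MC) simulation to cross energy barriers. They proved that the stationary distribution of a uniformly sampled roadmap converges to the Boltzmann distribution. Two questions remained:

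- **When does a roadmap have the right kinetics?** A stationary distribution does not determine rates. Moreover, a rare event takes exponentially many transitions, and the error of each transition could accumulate.
- **How should the nodes be sampled, and how many are needed?** Uniform sampling degrades as the dimension grows. The authors named the search for better strategies as their main algorithmic question.

We answer both for roadmaps whose edges summarize short runs. The relevant quantity is the number of starting conformations that can still be told apart after $s$ steps, which we measure by a covering number. It gives upper and lower bounds on the size of an accurate roadmap. The two bounds differ by a logarithmic factor in size and, at fixed accuracy, by a logarithmic factor in time resolution.

The main phenomenon is that a crude approximation improves itself. An error of $0.49$ at a single time appears to leave the rates of rare events completely undetermined. Nevertheless, it guarantees a roadmap with the same number of states that gets the first-passage laws right. The reason is that the roadmap errs only when the true process is out of local equilibrium. The process then produces entropy, and the total entropy available is only logarithmic in the horizon.

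Edges based on short runs define Markov state models [SSP04], and overlapping states were used in [CHL10]. Sarich, Noé and Schütte [SNS10] bound the error of such models uniformly in time, in $L^2$, through the approximation of dominant eigenfunctions. Fornace and Lindsey [FL25] give spectral and nuclear norm bounds for reversible chains without a gap assumption. Converting these norms into a guarantee for a single start can cost the inverse square root of its Boltzmann probability, which is exponentially large. The bounds of [MS24] accumulate one-step residuals. Errors in committors and passage times of a given model are analyzed in [AWZ26].

Our proof is closest to the entropy estimates for effective dynamics in [LL10, HS22], which assume logarithmic Sobolev inequalities. It also uses the idea of a process with prescribed marginals [Gyo86], and the principle that slow entropy production forces local equilibrium [LMR+24]. Splitting [Num78] gives exact regenerations under a minorization condition, which we do not assume. Our covering condition is a kinetic counterpart of $\epsilon$-goodness in robot motion planning [KLMR98].

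Section 2 gives definitions. Section 3 constructs the roadmaps and states the main theorems. Section 4 relates roadmap size to slow modes. Section 5 treats $P_{\rm fold}$ and escape times, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Molecular motion

The conformation space $\mathcal C$ is a finite set of any size. The motion $X_0,X_1,\dots$ is a Markov chain with transition matrix $P$. It may be MC simulation with an arbitrary energy, or a discretization of thermostatted molecular dynamics.

We write $\|\cdot\|$ for total variation distance and $\mu(f)=\sum_x\mu(x)f(x)$. The *overlap* of two measures is $\sum_y\min(\mu(y),\mu'(y))$. Inequalities between measures are pointwise.

Fix a horizon $n\ge2$. A *query* consists of a start $x$, a possibly empty target $A\subseteq\mathcal C$, and a time $t\le n$. Let $\zeta=\min\{k\ge0:X_k\in A\}$. The *outcome* of the query is
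$$(\zeta\wedge t,\;X_{\zeta\wedge t}).$$
When $A$ is empty, this amounts to the conformation at time $t$.

### 2.2 Sketches and covers

**Definition 1.** An *$N$-state sketch at time $s$ with error $\delta$* consists of distributions $\mu_1,\dots,\mu_N$ and probability vectors $\alpha(x)$ such that
$$\Big\|P^s(x,\cdot)-\sum_i\alpha_i(x)\mu_i\Big\|\le\delta\quad\text{for all }x.$$

**Definition 2.** Let $0<p\le1$. A distribution $\sigma$ is an *$(s,M,p)$-cover* if
$$\sum_y\min\big(P^s(x,y),M\sigma(y)\big)\ge p\quad\text{for all }x.$$

A cover need only account for a fraction $p$ of the runs from each start. It may miss rare events entirely. A sketch gives the $(s,N,1-\delta)$-cover $\sigma=\frac1N\sum_i\mu_i$.

### 2.3 Reference weights

Given a cover, a *reference weight* is a strictly positive distribution $\rho$ satisfying, for some $B\ge 0$,
$$\rho P\le(1+1/n)\rho,\qquad \rho\ge e^{-B}\sigma .$$
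We put
$$\Lambda=B+\ln(Mn/p)+8. \tag{1}$$
There are two useful choices.

- A positive stationary distribution $\pi$, such as the Boltzmann distribution, is a reference weight with $B=\ln(1/\pi_{\min})$.
- For any chain, let $\sigma'$ be the average of $\sigma$ and the uniform distribution, and let $\theta=n/(n+1)$. Then $\rho=(1-\theta)\sum_{k\ge0}\theta^k\sigma'P^k$ is a reference weight with $B=\ln(2n+2)$.

With the second choice, $\Lambda=O(\log(Mn/p))$. It has no further dependence on $|\mathcal C|$, the energy or the temperature.

## 3 Stochastic conformational roadmaps

### 3.1 Roadmap construction

A roadmap is specified by a reference weight $\rho$, a *lag* $\ell$, and *memberships* $\phi_1,\dots,\phi_N\ge0$ with $\sum_i\phi_i\equiv1$. Memberships that vanish identically are discarded. Node $i$ represents the distribution $\nu_i=\rho\phi_i/\rho(\phi_i)$. For a target $A$, the edge probabilities are
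$$K_{ij}=\mathbb E_{\nu_i}\big[\phi_j(X_\ell);\ \zeta>\ell\big]. \tag{2}$$
The remaining probability at node $i$ belongs to runs that enter $A$.

The *roadmap walk* answers a query as follows.

1. Choose $u$ uniformly from $\{\ell,\dots,2\ell-1\}$ and run the chain from $x$.
2. At each time $u,u+\ell,u+2\ell,\dots$ before $t$, choose node $i$ with probability $\phi_i$ of the current conformation. Replace the conformation by a fresh draw from $\nu_i$, and continue the run.
3. Stop at time $t$ or on entering $A$, whether by a step or by a redraw.

The successive nodes form the Markov chain (2). The walk is therefore determined by matrix powers of $K$ and the statistics of runs shorter than $2\ell$. Its *error* is the total variation distance between its outcome and the true outcome.

If $P$ is reversible, $\rho=\pi$ and $A$ is empty, then $K$ is reversible with weights $\pi(\phi_i)$. The mixture of the $\nu_i$ with these weights is exactly $\pi$.

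### 3.2 Relationship with Monte Carlo simulation

**Theorem 1.** *Suppose $P$ has an $N$-state sketch at time $s$ with error $\delta<1/2$. Let $\rho$ be a reference weight for the associated $(s,N,1/2)$-cover. There are $N$ memberships such that, for every lag $\ell$ and every query, the error is at most*
$$\frac{6}{1/2-\delta}\sqrt{\frac{s\Lambda}{\ell}}.$$

*Proof:* See Appendix B.

The threshold is sharp. A chain with two absorbing states and nothing else has a one-state sketch with $\delta=1/2$. For $t\ge2\ell$, every one-node roadmap has error at least $1/2$ from one of the two starts.

The same argument gives a criterion for an ordinary Markov state model on a given partition.

**Corollary 1.** *Partition $\mathcal C$ into $N$ cells. Suppose $P^s(x,\cdot)$ and $P^s(x',\cdot)$ have overlap at least $p$ whenever $x$ and $x'$ share a cell. Choose a point $x_i$ in each cell, and let $\rho$ be a reference weight for the $(s,N,p)$-cover $\frac1N\sum_iP^s(x_i,\cdot)$. With the cell indicators as memberships, every query has error at most $7\sqrt{s\Lambda/(p\ell)}$.*

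The cells need not be metastable, and the target need not be a union of cells.

### 3.3 Sampling the nodes

Draw conformations $y_1,\dots,y_N$ independently from $\sigma$, and set
$$\phi_j(x)\ \propto\ \frac{P^{2s}(x,y_j)}{\sigma(y_j)}. \tag{3}$$
If all these numbers vanish at $x$, choose the memberships of $x$ arbitrarily.

**Theorem 2.** *Let $\sigma$ be an $(s,M,p)$-cover with reference weight $\rho$, and let $0<\gamma<1$. If*
$$N\ge\frac{8M}{p}\ln\frac{2M}{p\gamma},$$
*then, for every lag $\ell$ and every query, the expected error over the choice of nodes is at most*
$$\gamma+\frac{12}{p}\sqrt{\frac{s\Lambda}{\ell}}.$$

*Proof:* See Appendix C.

The number of nodes does not depend on the horizon. Some cover is also necessary, even for much more general models. An *$N$-state predictor* is a kernel
$$\hat P(x,\cdot)=\mathbb E_\omega\sum_{i=1}^N\alpha_i^\omega(x)\mu_i^\omega,$$
where the $\alpha^\omega(x)$ are probability vectors, the $\mu_i^\omega$ are distributions, and the random seed $\omega$ is independent of $x$. This includes hidden Markov models with $N$ states. It also includes the roadmap walk with empty target at any time $t\ge2\ell$.

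**Theorem 3.** *If an $N$-state predictor is within $\varepsilon<1$ of $P^t(x,\cdot)$ for every $x$, then a $(t,N,1-\varepsilon)$-cover exists.*

*Proof:* Take $\sigma=\frac1N\mathbb E_\omega\sum_i\mu_i^\omega$. Then $\hat P(x,\cdot)\le N\sigma$, and $\hat P(x,\cdot)$ has overlap at least $1-\varepsilon$ with $P^t(x,\cdot)$. ∎

Let $M_s$ be the least $M$ for which an $(s,M,1/2)$-cover exists. With $\ell=\lceil576s\Lambda/\varepsilon^2\rceil$ and $2\ell\le n$, Theorems 2 and 3 give:

- $\lceil16M_s\ln(4M_s/\varepsilon)\rceil$ sampled nodes achieve expected error $2\varepsilon$.
- Every roadmap with this lag and error at most $1/2$ on all queries has at least $M_{2\ell}$ nodes.

The condition also shows what goes wrong with the obvious sampling distributions. If a run from some start lies in a set $S$ at time $s$ with probability at least $1-p/2$, then $M\ge p/(2\sigma(S))$. Uniform sampling thus pays for basins of small volume, and Boltzmann sampling pays for basins of high free energy. A good cover gives each long-lived basin a comparable share of the nodes. Transition states need not be sampled as nodes.

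## 4 Roadmap size and slow modes

**Theorem 4.** *Let $P$ be reversible with respect to a positive distribution $\pi$. Count eigenvalues with multiplicity.*

*(a) Let $\tau\ge1$, and suppose exactly $m$ eigenvalues have absolute value greater than $e^{-1/\tau}$. Put $s=\lceil\tau\ln(2(m+1)/\sqrt{\pi_{\min}})\rceil$. There are conformations $x_1,\dots,x_m$ such that*
$$\sigma=\frac1m\sum_iP^s(x_i,\cdot)$$
*is an $(s,m,1/2)$-cover.*

*(b) If $k$ eigenvalues satisfy $|\lambda|^t\ge1/2$, then any $N$-state predictor within $1/128$ of every row of $P^t$ has $N\ge k/32$.*

*Proof:* See Appendix D.

By (a) and Theorem 2, $O(m\log(2m/\varepsilon))$ sampled nodes with Boltzmann weights achieve expected error $\varepsilon$ at lag
$$\ell=O\big(\tau\log^2(n/\pi_{\min})/\varepsilon^2\big).$$
No separation between the $m$th and $(m+1)$st eigenvalues is required. For a Boltzmann distribution, $\ln(1/\pi_{\min})$ is at most $\ln|\mathcal C|$ plus the energy range in units of $k_BT$. For given $\tau$, the lag is therefore polynomial in the number of degrees of freedom, the energy range and $\log n$.

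For example, let $\pi$ be a mixture of $m$ funnels, and suppose lazy Metropolis simulation with a common symmetric proposal has relaxation time at most $\tau$ for each funnel separately. The Dirichlet form of the mixture dominates the weighted sum of those of the funnels. Applying this to functions with mean zero in every funnel shows that at most $m$ eigenvalues exceed $1-1/\tau$; compare [GLR18]. The barriers between funnels may have any height.

## 5 Computing the probability of folding and escape times

### 5.1 First-step analysis

Let $A=\mathcal F\cup\mathcal U$ be the disjoint union of the folded and unfolded states, and let $b_i=\Pr_{\nu_i}(\zeta\le\ell,\ X_\zeta\in\mathcal F)$. The folding probabilities of the nodes are the least nonnegative solution of
$$q=b+Kq. \tag{4}$$
The roadmap value at a conformation $x$ is obtained by averaging $q$ over the initial run from $x$. Runs that enter $\mathcal F$ or $\mathcal U$ first count as $1$ or $0$.

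Suppose $t_*=\max_x\mathbb E_x\zeta$ is finite, and take $n\ge\lceil et_*\rceil\lceil\ln(1/\varepsilon)\rceil$. Markov's inequality and the Markov property give $\Pr_x(\zeta>n)\le\varepsilon$. If the query $(x,A,n)$ has error at most $\varepsilon$, then:

- The roadmap value is within $2\varepsilon$ of $P_{\rm fold}(x)$.
- The roadmap mean of $\zeta\wedge n$ is within $\varepsilon(n+t_*)$ of $\mathbb E_x\zeta$.

The second statement applies to escape times by taking $A$ to be the complement of a binding funnel. It is a relative error bound when $\mathbb E_x\zeta$ is comparable to $t_*$ and $n$ is chosen near its lower limit.

### 5.2 Estimating the edges

Some edge probabilities are exponentially small, so direct sampling of (2) is too slow. For reversible chains we can instead launch runs from interfaces, in the manner of the reactive flux method [Cha78]. Define
$$\omega_{kl}(x,y)=\pi(x)\phi_k(x)P(x,y)\phi_l(y)\quad(k\ne l),\qquad \omega_{k\partial}(x)=\pi(x)\phi_k(x)\mathbf 1_A(x),$$
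and write $w_{kl}$ and $w_{k\partial}$ for their total masses.

**Theorem 5.** *Let $P$ be irreducible and reversible with nonnegative eigenvalues, let $\rho=\pi$, and let $A$ be nonempty. Suppose we can simulate $P$, test membership in $\mathcal F$ and $\mathcal U$, evaluate the $\phi_i$, and sample each nonzero interface measure, and that the masses $w$ are known. Then the solution of (4) can be computed within $\varepsilon$, with probability at least $1-\gamma$, using $\mathrm{poly}(N,\ell,1/\varepsilon,\log(1/\gamma))$ such operations and arithmetic operations.*

*Proof:* See Appendix E.

## 6 Conclusion and future work

A roadmap needs about as many nodes as there are distinguishable starts after a short run. A rough description of those runs is enough to choose the nodes, and the resulting model remains accurate over exponentially longer times.

Our edges come from $\ell$-step runs, whereas those of [ABG+03] come from single energy differences. Theorems 1–4 concern size and accuracy. They do not provide an efficient way to find a cover or evaluate (3) for an arbitrary energy. Theorem 5 assumes equilibrium information that may itself be hard to obtain. Finding these ingredients for realistic force fields is the natural next problem. We also do not know whether the rate $\ell^{-1/2}$ is optimal.

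## A The error of the roadmap walk

For functions $f,f'$ on $\mathcal C$, define
$$V_\phi(f)=\sum_i\rho(\phi_i)\operatorname{Var}_{\nu_i}(f),\qquad W_r(f,f')=\sum_{x,y}\rho(x)P^r(x,y)\big(f(x)-f'(y)\big)^2 .$$

**Lemma 1.** *Let $\sigma$ be an $(s,M,p)$-cover with reference weight $\rho$, and let $s\le r\le\ell$. Let the memberships be possibly random. Suppose that, for an event $\mathcal G$ determined by their sampling,*
$$\mathbb E[\mathbf 1_{\mathcal G}V_\phi(f)]\le c\,W_r(f,f')\quad\text{for all }f,f'.$$
*Then every query has expected error at most*
$$\Pr(\mathcal G^c)+\sqrt{\frac{s}{p\ell}}+4\sqrt{\frac{cr\Lambda}{\ell}}.$$

We need two auxiliary lemmas. The first is a standard Hellinger estimate (see [JS03, Ch. V]), which we prove for completeness.

**Lemma 2.** *Let $\mathbf P$ and $\mathbf Q$ be two laws for a finite sequence of random choices. Put*
$$h_k=1-\sum_z\sqrt{\mathbf P(z\mid\text{past})\,\mathbf Q(z\mid\text{past})}$$
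*for the $k$th choice, and $H=\mathbb E_{\mathbf P}\sum_kh_k$. Then $\|\mathbf P-\mathbf Q\|\le4\sqrt H$.*

*Proof:* Let $L_k$ be the likelihood ratio $\mathbf Q/\mathbf P$ of the first $k$ choices. Then
$$\mathbb E_{\mathbf P}\big[\sqrt{L_k}\mid\text{past}\big]=\sqrt{L_{k-1}}\,(1-h_k).$$
Stop when $L_k$ first exceeds $4$, or at the end, and call the stopped laws $\mathbf P'$ and $\mathbf Q'$. Summing the identity gives $\sum\sqrt{\mathbf P'\mathbf Q'}\ge1-2H$. Hence $\sum(\sqrt{\mathbf P'}-\sqrt{\mathbf Q'})^2\le4H$ and $\|\mathbf P'-\mathbf Q'\|\le2\sqrt H$.

A sequence stopped with $L_k>4$ satisfies $\mathbf P'\le(\sqrt{\mathbf Q'}-\sqrt{\mathbf P'})^2$. Such sequences therefore have total $\mathbf P$-probability at most $4H$. Thus $\|\mathbf P-\mathbf Q\|\le2\sqrt H+4H$. This proves the claim if $H\le1/4$, and otherwise the claim is trivial. ∎

The next lemma is the entropy budget.

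**Lemma 3.** *Let $\xi_0\le e^{\Lambda_0}\rho$ be a measure of mass at most one supported outside $A$, where $\Lambda_0\ge0$. Let $\xi_{k+1}$ be the restriction of $\xi_kP$ to $A^c$. Put $g_k=\xi_k/\rho$ and $f_k=\sqrt{g_k}$. For $r\le n$,*
$$\sum_{k=0}^{n-1}W_r(f_k,f_{k+r})\le r\big(\Lambda_0+\ln(2n)+6\big).$$

*Proof:* Let $a_k$ be the mass of $\xi_k$. Let $\mathbb E$ denote integration over trajectories with initial measure $\xi_0$. Put $G_k=g_k(X_k)$, which is positive almost everywhere on $\{\zeta>k\}$.

We have $\rho P^r\le(1+2r/n)\rho$. Expand the square in $W_r$, and keep in the cross term only the paths that avoid $A$. This gives
$$W_r(f_k,f_{k+r})\le a_k+\Big(1+\frac{2r}n\Big)a_{k+r}-2\,\mathbb E\Big[\sqrt{G_{k+r}/G_k};\ \zeta>k+r\Big].$$
Since $2\sqrt z\ge2+\ln z$,
$$W_r(f_k,f_{k+r})\le(a_k-a_{k+r})+\frac{2r}n+\mathbb E\big[\ln G_k-\ln G_{k+r};\ \zeta>k+r\big]. \tag{5}$$
Summed over $k<n$, the first two terms contribute at most $3r$.

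Along each trajectory, the last term telescopes within each residue class of $k$ modulo $r$. For $k<2n$ we have $g_k\le e^{\Lambda_0}(1+1/n)^k\le e^{\Lambda_0+2}$. Each class therefore contributes at most $\Lambda_0+2+Z$, where
$$Z=\max_{k<\min(\zeta,2n)}\ln^+(1/G_k).$$
The event $\{Z>z\}$ has measure at most
$$\sum_{k<2n}\xi_k\{g_k<e^{-z}\}\le2ne^{-z}.$$
It also has measure at most one, so $\mathbb EZ\le\ln(2n)+1$. Adding the contributions proves the lemma. ∎

*Proof of Lemma 1:* There is no error if $t\le\ell$, so assume $\ell<t\le n$.

**Step 1: the initial run.** Write $P^s=Q+R$, where $Q(x,y)=\min(P^s(x,y),M\sigma(y))$. The row sums of $R$ are at most $1-p$. With $J=\lfloor\ell/s\rfloor$,
$$P^\ell=\sum_{j=1}^JR^{j-1}QP^{\ell-js}+R^JP^{\ell-Js}.$$
Every row of $R^{j-1}Q$ is at most $(1-p)^{j-1}M\sigma$. Also $\sigma P^k\le e^{B+1}\rho$ for $k\le n$. Each row of the sum is thus at most $e^{\Lambda_0}\rho$, where $\Lambda_0=B+1+\ln(M/p)$. Each row of the remainder has mass at most
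$$(1-p)^J\le e^{-p\ell/(2s)}\le\sqrt{s/(p\ell)}.$$

The true process and the roadmap walk agree until time $\ell$, before any redraw. Their common surviving measure at that time is at most $P^\ell(x,\cdot)$. It is therefore the sum of a measure $\xi_0\le e^{\Lambda_0}\rho$ and a remainder of mass at most $\sqrt{s/(p\ell)}$. We count the remainder as error and restart the clock with $\xi_0$. Define $\xi_k,g_k,f_k$ as in Lemma 3. They do not depend on the memberships.

**Step 2: a process with the true outcome.** Fix the memberships and the phase $u$. Consider an auxiliary walk that follows the rules of the roadmap walk, with one change. After choosing node $i$ at time $k$, it redraws from
$$\xi_k\phi_i/\xi_k(\phi_i)$$
instead of $\nu_i$. Since $\sum_i\xi_k\phi_i=\xi_k$, this redraw preserves the surviving measure. By induction, the surviving measure of the auxiliary walk is $\xi_k$ at every time. Its entries into $A$ at time $k+1$ have measure $(\xi_kP)|_A$. Its outcome consequently has exactly the true law.

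**Step 3: comparison.** The two walks differ only in their redraws. At node $i$ and time $k$, the quantity $h$ of Lemma 2 is $1-\beta_i$, where $\beta_i=\nu_i(f_k)/\sqrt{\nu_i(g_k)}\in[0,1]$. The auxiliary walk makes this redraw with measure $\xi_k(\phi_i)=\rho(\phi_i)\nu_i(g_k)$. Therefore
$$\sum_i\xi_k(\phi_i)(1-\beta_i)\le\sum_i\rho(\phi_i)\nu_i(g_k)(1-\beta_i^2)=V_\phi(f_k),$$
where nodes with $\xi_k(\phi_i)=0$ are omitted.

Apply Lemma 2 after normalizing $\xi_0$, and then multiply by its mass, which is at most one. The resulting error is at most $4(\sum_kV_\phi(f_k))^{1/2}$, where the sum is over redraw times.

Each time is a redraw time with probability at most $1/\ell$. Averaging over the phase and the memberships, Jensen's inequality bounds the contribution of $\mathcal G$ by
$$4\Big(\frac c\ell\sum_{k<n}W_r(f_k,f_{k+r})\Big)^{1/2}.$$
Lemma 3 completes the proof, because $\Lambda_0+\ln(2n)+6\le\Lambda$. ∎

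## B Proof of Theorem 1 and Corollary 1

Both bounds are trivial if $\ell<s$, so assume $\ell\ge s$.

**Lemma 4.** *Suppose there are measures $Q_i(x,\cdot)$ with*
$$\sum_i\phi_i(x)Q_i(x,\cdot)\le aP^s(x,\cdot).$$
*Suppose also that $Q_i(x,\cdot)$ and $Q_i(x',\cdot)$ have overlap at least $b$ whenever $\phi_i(x)\phi_i(x')>0$. Then $V_\phi(f)\le(2a/b)W_s(f,f')$ for all $f,f'$.*

*Proof:* Put $v_i(x)=\sum_yQ_i(x,y)(f(x)-f'(y))^2$. Sum the inequality
$$(f(x)-f(x'))^2\le2(f(x)-f'(y))^2+2(f(x')-f'(y))^2$$
over $y$ with weights $\min(Q_i(x,y),Q_i(x',y))$. This gives $b(f(x)-f(x'))^2\le2v_i(x)+2v_i(x')$. Averaging over independent $x,x'\sim\nu_i$ yields $\operatorname{Var}_{\nu_i}(f)\le(2/b)\nu_i(v_i)$. Multiply by $\rho(\phi_i)$ and sum over $i$. ∎

For Corollary 1, take $Q_i=P^s$, $a=1$ and $b=p$. Apply Lemma 1 with $r=s$ and $c=2/p$, and use $\Lambda\ge8$.

For Theorem 1, put $\eta=1/2-\delta$ and $\hat P(x,\cdot)=\sum_i\alpha_i(x)\mu_i$. Define
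$$Q_i(x,y)=\mu_i(y)\min\Big(1,\frac{P^s(x,y)}{\hat P(x,y)}\Big),$$
with value zero where $\hat P(x,y)=0$. Then $\sum_i\alpha_i(x)Q_i(x,\cdot)=\min(\hat P(x,\cdot),P^s(x,\cdot))$, which has mass at least $1/2+\eta$.

Call $i$ *good for $x$* if $Q_i(x,\cdot)$ has mass at least $(1+\eta)/2$. If the good indices have total $\alpha(x)$-weight $z$, then
$$\tfrac12+\eta\le z+(1-z)\tfrac{1+\eta}2,$$
so $z\ge\eta$. Let $\phi(x)$ be $\alpha(x)$ restricted to the good indices and renormalized. Then $\phi_i\le\alpha_i/\eta$, so the first condition of Lemma 4 holds with $a=1/\eta$.

Two measures below $\mu_i$, each of mass at least $(1+\eta)/2$, have overlap at least $\eta$. The second condition thus holds with $b=\eta$. Lemma 1, with $r=s$, $p=1/2$ and $c=2/\eta^2$, bounds the error by
$$\sqrt{\frac{2s}\ell}+\frac{4\sqrt2}{\eta}\sqrt{\frac{s\Lambda}\ell}\le\frac6\eta\sqrt{\frac{s\Lambda}\ell}.\qquad∎$$

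## C Proof of Theorem 2

We may assume $\ell\ge2s$. Call $y$ *bad* if
$$\frac1N\sum_j\min\Big(\frac{P^s(y,y_j)}{\sigma(y_j)},M\Big)<\frac p2.$$
For fixed $y$, the summands are independent, lie in $[0,M]$, and have mean at least $p$. By the Chernoff bound, $y$ is bad with probability at most $e^{-Np/(8M)}$.

Let $\mathcal G$ be the event that the bad set has $\sigma$-measure at most $p/(2M)$. By Markov's inequality,
$$\Pr(\mathcal G^c)\le(2M/p)e^{-Np/(8M)}\le\gamma.$$

On $\mathcal G$, the covering condition shows that a run of $s$ steps from any $x$ ends outside the bad set with probability at least $p/2$. Hence, simultaneously for all $x$,
$$\frac1N\sum_j\frac{P^{2s}(x,y_j)}{\sigma(y_j)}=\sum_yP^s(x,y)\,\frac1N\sum_j\frac{P^s(y,y_j)}{\sigma(y_j)}\ge\frac{p^2}4 .$$
This bounds the normalizing constant in (3) from below.

The variance under $\nu_j$ is at most the mean square distance from the constant $f'(y_j)$. Therefore
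$$\mathbf 1_{\mathcal G}V_\phi(f)\le\frac4{p^2N}\sum_j\sum_x\rho(x)\frac{P^{2s}(x,y_j)}{\sigma(y_j)}\big(f(x)-f'(y_j)\big)^2 .$$
The expectation of the right side is at most $(4/p^2)W_{2s}(f,f')$. Lemma 1, with $r=2s$ and $c=4/p^2$, gives the theorem, since $4\sqrt8+1/\sqrt8<12$. ∎

## D Proof of Theorem 4

**(a)** Write $P^s=S_0+S_1$, where $S_0$ is the spectral part belonging to the $m$ slow eigenvalues. The eigenfunction expansion and Cauchy–Schwarz give
$$\sum_y|S_1(x,y)|\le e^{-s/\tau}\pi(x)^{-1/2}\le\frac1{2(m+1)}.$$

The rows of $S_0$ span a space of dimension $m$. Choose rows $x_1,\dots,x_m$ whose determinant in this space has maximal absolute value; this is a barycentric spanner [AK08]. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Thus
$$P^s(x,y)\le\sum_iP^s(x_i,y)+|S_1(x,y)|+\sum_i|S_1(x_i,y)| .$$
The first term is $m\sigma(y)$. The remaining terms have total mass at most $1/2$.

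**(b)** By Theorem 3 there is a $(t,N,127/128)$-cover $\sigma$. Let
$$\Gamma=\{(x,y):P^t(x,y)>2N\sigma(y)\}.$$
On $\Gamma$ we have $P^t(x,y)\le2(P^t(x,y)-N\sigma(y))$. Each row of $P^t$ therefore has mass at most $1/64$ on $\Gamma$.

The symmetric matrix $S(x,y)=\sqrt{P^t(x,y)P^t(y,x)}$ has the same eigenvalues as $P^t$. For Euclidean unit vectors $v,v'$,
$$\sum_\Gamma|v(x)|\,S(x,y)\,|v'(y)|\le\Big(\sum_\Gamma v(x)^2P^t(x,y)\Big)^{1/2}\Big(\sum_{x,y}v'(y)^2P^t(y,x)\Big)^{1/2}\le\frac18 .$$

Delete from $S$ the entries in $\Gamma$ and in its transpose, and call the result $S'$. The operator norm of $S-S'$ is at most $1/4$. By Weyl's inequality, $S'$ has at least $k$ singular values of size at least $1/4$. Consequently,
$$\frac k{16}\le\sum_{x,y}S'(x,y)^2\le\sum_{x,y}2N\sigma(y)P^t(y,x)=2N.\qquad∎$$

## E Proof of Theorem 5

Consider a stationary run $X_0,\dots,X_\ell$ with conditionally independent labels $I_k\sim\phi(X_k)$. Its *itinerary* is $I_0,\dots,I_\ell$ if $\zeta>\ell$, and $I_0,\dots,I_\zeta,\partial$ otherwise.

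Let $c_{ij}$ be the probability that the itinerary starts at $i$ and ends at $j$. Between nodes, $c_{ij}=\pi(\phi_i)K_{ij}$ is symmetric. Split $c_{i\partial}=c_{i\mathcal F}+c_{i\mathcal U}$ according to the place of entry. Equation (4) becomes
$$(Lq)_i:=\sum_{j=1}^Nc_{ij}(q_i-q_j)+c_{i\partial}q_i=c_{i\mathcal F}.$$
Let $\kappa_{ij}$ be the minimum cut between $i$ and $j$ in this network on $\{1,\dots,N,\partial\}$.

**Cuts dominate interface masses.** For a set $S$ of nodes, put $\phi_S=\sum_{i\in S}\phi_i$. Let $P_A$ be $P$ with the rows and columns in $A$ set to zero. It is a positive semidefinite contraction on $L^2(\pi)$. The cut around $S$ therefore has value
$$\pi(\phi_S)-\langle\phi_S,P_A^\ell\phi_S\rangle\ \ge\ \pi(\phi_S)-\langle\phi_S,P_A\phi_S\rangle\ \ge\ \max\big(\langle\phi_S,P(1-\phi_S)\rangle,\ \pi(\phi_S\mathbf 1_A)\big).$$
So every interface crossing a cut has mass $w$ at most the value of that cut. By irreducibility all cuts are positive, and $L$ is invertible.

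**Estimation.** Charge each nonconstant itinerary to the earliest of its label changes that have the least mass $w$. An itinerary from $i$ to $j\ne i$ crosses a minimum cut. It is therefore charged to an interface of mass at most $\kappa_{ij}$.

There are at most $(\ell+1)N^2$ pairs consisting of a time $k$ and an interface. For each pair, the corresponding event is $\{I_k=a,I_{k+1}=b\}$ or $\{I_k=a,X_k\in A\}$, and its probability is the mass of the interface. We can sample a run conditioned on this event. Draw from the interface measure, simulate forward, simulate backward using reversibility, and draw the remaining labels.

Each $c_{ij}$ with $i\neq j$ is the sum, over these pairs, of the interface mass times the conditional probability that the itinerary goes from $i$ to $j$ and is charged there. Estimate these conditional probabilities by empirical frequencies. Terms with mass greater than $\kappa_{ij}$ vanish identically, as do their estimates.

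By Hoeffding's inequality, $\mathrm{poly}(N,\ell,1/\eta,\log(1/\gamma))$ runs give, with probability at least $1-\gamma$, nonnegative estimates satisfying
$$|\hat c_{ij}-c_{ij}|\le\eta\kappa_{ij},\qquad |\hat c_{i\mathcal F}-c_{i\mathcal F}|\le\eta\kappa_{i\partial},\qquad |\hat c_{i\mathcal U}-c_{i\mathcal U}|\le\eta\kappa_{i\partial}.$$
Replacing $\hat c_{ij}$ and $\hat c_{ji}$ by their average preserves these bounds.

**Stability.** Let $\hat q\in[0,1]^N$ be the folding probabilities of the estimated network, and put $\Delta=c-\hat c$. Fix a node $a$, and let $g$ solve $Lg=\mathbf 1_a$, with $g_\partial=0$. By symmetry,
$$\hat q_a-q_a=\sum_{i<j}\Delta_{ij}(g_i-g_j)(\hat q_i-\hat q_j)+\sum_ig_i\big[\Delta_{i\mathcal F}(\hat q_i-1)+\Delta_{i\mathcal U}\hat q_i\big].$$

The function $g\ge0$ is the potential of a unit current. At most one unit of current crosses any level cut of $g$. Hence each gap between consecutive values of $g$ lying between $g_i$ and $g_j$ is at most $1/\kappa_{ij}$. There are at most $N$ gaps, so $\kappa_{ij}|g_i-g_j|\le N$, including when $j=\partial$.

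It follows that $|\hat q_a-q_a|\le\eta N^3$. Take $\eta=\varepsilon/N^3$. ∎
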